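# The Optimal Breakdown Order of Locally Weighted Median Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based variable selection can be built from many locally weighted median regressions, with the weights expected to neutralize leverage points. We determine how much protection such weights can give. Call a family of local fits broken when half of its slopes can be sent to infinity. For $n\ge p$ observations of $p$ independent sub-Gaussian predictors, every family of unpenalized fits whose weights are prespecified functions of the predictors is broken, with high probability, by a fraction of outliers of order $\min\{1,\sqrt{\log(en/p)/p}\}$. For standard Gaussian predictors and $n\ge Cp$, we construct weights that attain this order, using a dimension-free weak-type inequality. Nonincreasing radial kernels fall short unless $n$ is exponential in $p$: at every bandwidth, a fraction $O(p^{-1/2})$ of outliers breaks them.

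## 1 Introduction

Outer product of gradients methods estimate the regression gradient at many target points and combine the estimates to find the relevant predictors. Soale, Lukman and Ali (2026) proposed a robust version, smOPG, in which each gradient comes from an $\ell_1$-penalized median regression with Gaussian radial weights. The median handles outlying responses, and the weights are meant to handle leverage points. Their theorems concern uncontaminated samples, and the protection against leverage is supported by an example and by numerical studies. This leaves open how strong the protection is, and how far a better choice of weights could take it.

For a single weighted fit, the answer is classical. The breakdown point of generalized M-estimators vanishes as $p$ grows, and its best order at a spherical Gaussian design is $p^{-1/2}$ (Maronna, Bustos and Yohai, 1979; Martin, Yohai and Zamar, 1989). He et al. (1990) and Ellis and Morgenthaler (1992) characterized the breakdown of median regression at a given design, and Giloni and Simonoff (2005) treated local fits with contaminated responses. These results concern one fit at a time. They do not limit a family of fits, because outliers that ruin one member may be ignored by the others. We know of no earlier sharp bound for such families.

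In this paper, we show that the largest contamination fraction under which a majority of unpenalized local fits can survive is of order
$$
\min\Big\{1,\sqrt{\log(en/p)/p}\Big\}.\tag{1}
$$
The impossibility half (Theorem 2) holds for $n\ge p$, independent sub-Gaussian predictors and every prespecified weight function of the predictors. No shape, smoothness or moment condition is placed on the weights. The matching construction (Theorem 3) holds for standard Gaussian predictors and $n\ge Cp$. Localization can therefore beat the classical order $p^{-1/2}$, but tolerating a fixed fraction of outliers requires exponentially many observations.

We also locate the smOPG weights on this scale. For $n\le e^{cp}$, no nonincreasing radial kernel improves on $p^{-1/2}$, and one outlier breaks the unpenalized fits of a narrow Gaussian kernel (Theorem 4). The picture changes for a uniform design in fixed dimension, with vanishing bandwidth and independently drawn targets. There the Gaussian kernel achieves at least order $p^{-1/4}$, and an average of Gaussian kernels achieves a dimension-free constant (Theorem 5).

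These are limits on a class of methods. Procedures that adapt to the residuals or filter the whole design, such as those of Rousseeuw (1984) and Pensia, Jog and Loh (2020), lie outside it.

Section 2 defines the breakdown criterion. Sections 3 and 4 introduce the new weights at the population and sample levels. Section 5 states the main results, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the total variation norm of a signed measure, $\mu=N(0,I_p)$, and $L=\log(en/p)$. Affine functions are written $\ell(x)=a+b^\top x$.

## 2 The Case for a Majority Breakdown Point

A *scheme* consists of a measurable weight function $w(x,z)\in[0,\infty)$, fixed before the data are seen, and a distribution $\pi$ of targets $z$. The targets are *external* if $\pi$ is a fixed probability measure on an arbitrary space. They are *internal* if $\pi$ is the empirical distribution of the observed predictor vectors, as in smOPG. The local fit at $z$ minimizes
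$$
R_z(\ell)=\frac1n\sum_{i=1}^n w(x_i,z)\big\{|y_i-\ell(x_i)|+\lambda\|b\|_1\big\},\qquad\lambda\ge0.\tag{2}
$$
With $w(x,z)=\exp(-\|x-z\|^2/\gamma^2)$, this is the first stage of smOPG at bandwidth $\gamma$. We take the predictors to be standardized in the population and do not rescale them by sample variances.

Breakdown at a single target says little about the family. A narrow neighborhood is easy to corrupt, but an aggregation step can discard a minority of bad slopes. Let $B(z)$ be the supremum of $\|b\|$ over the minimizers of (2).

**Definition.** The *majority breakdown point* $\eta^*$ of a scheme at a sample is the smallest $m/n$ such that, for every $t<\infty$, some replacement of at most $m$ observations gives $\pi\{z:B(z)>t\}\ge1/2$. If there is no such $m$, set $\eta^*=1$.

The effect of outliers is controlled by a linear quantity. By convexity,
$$
|y-\ell(x)|-|y|\ge-\operatorname{sign}(y)\,\ell(x),\tag{3}
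$$
and the sign does not depend on the target. All outliers can thus be encoded in one signed measure $\nu$, with mass $\operatorname{sign}(y)/n$ at each outlying $x$. Given norms $\|\cdot\|_z$ on affine functions, define their *pull* at $z$ by
$$
G_\nu(z)=\sup_{\|\ell\|_z\le1}\Big|\int w(x,z)\,\ell(x)\,\nu(dx)\Big|.
$$
A typical predictor vector has length about $\sqrt p$, so bounding the mean of $G_\nu$ over targets costs a factor $\sqrt p$. Majority breakdown depends only on the quantiles of $G_\nu$, which can be much smaller.

## 3 Leverage protection via balanced weights

For $0<r<1$, let $H_r(\cdot,z)$ be the density of $N(rz,(1-r^2)I_p)$ with respect to $\mu$. This is the Mehler kernel
$$
H_r(x,z)=(1-r^2)^{-p/2}\exp\Big\{-\frac{r\|x-z\|^2}{2(1-r^2)}+\frac{r(\|x\|^2+\|z\|^2)}{2(1+r)}\Big\}.
$$
For $0<\rho\le1/4$, define
$$
w_\rho(x,z)=\frac1\rho\int_\rho^{2\rho}H_r(x,z)\,dr,\qquad
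\|\ell\|_z=\|b\|+\max_{\rho\le r\le2\rho}|\ell(rz)|.\tag{4}
$$

**Theorem 1.** *For every $p\ge1$ and $0<\rho\le1/4$, the weights and norms (4) satisfy the following.*

1. *$\int w_\rho(x,z)\,\mu(dz)=1$ for every $x$.*
2. *$\int w_\rho(x,z)\,\mathbb I\{|\ell(x)|\ge\|\ell\|_z/8\}\,\mu(dx)\ge1/8$ for every $z$ and $\ell$.*
3. *For every finitely supported signed measure $\nu$ and every $t>0$,*
$$
\mu\{z:G_\nu(z)>t\}\le\frac{4\|\nu\|}{\rho t}.
$$

The bound in part 3 involves neither the dimension nor the positions of the outliers. Its proof uses the truncation method for elliptic equations with $L^1$ data (Bénilan et al., 1995). Eldan and Lee (2018) proved a different dimension-free tail bound for the same kernel, concerning the values of the smoothed function.

**Remark 1.** The kernel $H_r$ is a Gaussian radial kernel multiplied by a factor that *increases* with $\|x\|$. This factor makes it doubly stochastic, a normalization that Landa, Coifman and Kluger (2021) used against heteroscedastic noise. Here it stops central points from receiving extra weight. The average over $r$ supplies the smoothness needed for part 3.

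## 4 Sample-level estimation

After observing the possibly contaminated sample, draw targets $z_1,\dots,z_T$ independently from $\mu$. At each one, minimize (2) with $w=w_\rho$, and call the slope $\hat b(z_k)$. For a threshold $t>0$, estimate the active set by
$$
\widehat{\mathcal A}=\big\{j:\ |\operatorname{median}_{k\le T}\hat b_j(z_k)|\ge t\big\}.\tag{5}
$$
We aggregate by medians because a least squares rank-one approximation can be dominated by a single large slope.

### 4.1 Implementation issues

Each weight is a one-dimensional integral, and each fit is a linear program. Increasing $\rho$ reduces the pull but also reduces the effective sample size. The choice
$$
\rho=\tfrac14\min\{1,\sqrt{L/p}\}\tag{6}
$$
balances the two. Gaussian predictors with a known covariance matrix should be whitened first.

## 5 Theoretical properties

The clean observations are independent copies of $(X,Y)$, and $P$ denotes the law of $X$. Each result specifies which of the following conditions it uses.

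- **(C1)** The coordinates of $X$ are independent, with $\mathbb EX_j=0$, $\mathbb EX_j^2=1$ and $\mathbb E\exp(X_j^2/\kappa)\le2$.
- **(C2)** $X\sim N(0,I_p)$. This is a special case of (C1).
- **(C3)** $Y=a_0+\beta^\top X+\epsilon$. Given $X$, the error has median zero and a density that is at least $f_0>0$ on $[-1,1]$.

Fix $\delta\in(0,1/2)$. Positive constants $c$ and $C$ depend only on $\delta$, $\kappa$ and $f_0$. Theorems 2–5 make no assumption on the clean responses, so they cover every single index model.

### 5.1 The optimal breakdown order

**Theorem 2.** *Suppose (C1) holds.*

*(a) Let $n\ge p$ and $\lambda=0$. For every scheme, with external or internal targets, with probability at least $1-\delta$,*
$$
\eta^*\le C\sqrt{L/p}.
$$

*(b) Let $n\ge1$ and $\lambda\ge0$. Suppose the targets are external and $0<\mathbb Ew(X,z)^2\le N\{\mathbb Ew(X,z)\}^2<\infty$ for all $z$. Then, with probability at least $1-\delta$,*
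$$
\eta^*\le C\big\{\sqrt{\log(eN)/p}+\lambda+N/n\big\}.
$$

In part (b), $n/N$ is a lower bound on the effective local sample size. The penalty adds at most order $\lambda$ to the bound.

The attack does not look at the weight function or the clean data. It uses two clusters of outliers, and within each cluster the predictor vectors agree on a random set of coordinates. Every outlying vector, taken alone, has law $P$. An entropy inequality shows that the weights cannot avoid such a cluster. Lower bounds for locality sensitive hashing (Motwani, Naor and Panigrahy, 2007) rest on a similar principle.

**Theorem 3.** *Suppose (C2) holds and $n\ge Cp$. Use $w_\rho$ with $\rho$ as in (6), external targets $\pi=\mu$, and any $\lambda\ge0$. With probability at least $1-\delta$, every replacement of at most $c\rho n$ observations satisfies*
$$
\mu\Big\{z:B(z)>\frac Cn\sum_{i=1}^n|y_i|\Big\}\le\delta,
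$$
*where $y_1,\dots,y_n$ are the clean responses. In particular, $\eta^*\ge c\rho$.*

Theorems 2(a) and 3 together establish (1).

### 5.2 Radial kernels

Let $w(x,z)=K(\|x-z\|)$ with $K\ge0$ nonincreasing, and put
$$
\theta=K(\sqrt{7p/4})\big/K(\sqrt{3p/2})\le1,\qquad 0/0=0.
$$
In high dimensions, a point near the center is closer to a typical observation than any other observation is. This is the hub effect studied by Radovanović, Nanopoulos and Ivanović (2010). The point $x^*=(\sqrt p/2,0,\dots,0)^\top$ is both a hub and a leverage point.

**Theorem 4.** *Suppose (C1) holds, $p\ge C$ and $n\le e^{cp}$. Let $z$ be a given one of the design points or an independent draw from $P$. With probability at least $1-\delta$, the following holds for all nonincreasing $K$ simultaneously.*

*Replace $m>C\theta n/\sqrt p$ observations, other than the target, by $(x^*,M)$. Suppose $\lambda=0$, or more generally that $\lambda$ is at most twice the share of the total weight carried by the remaining clean observations other than the target. Then $B(z)\to\infty$ as $M\to\infty$.*

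*Consequently, for $\lambda=0$ and either internal targets or $\pi=P$, we have $\eta^*\le C(\theta/\sqrt p+1/n)$ with probability at least $1-\delta$.*

Since the first statement is uniform in $K$, it covers bandwidths computed from the contaminated predictors, including the average pairwise distance used by smOPG. For the smOPG kernel, $\theta=\exp\{-p/(4\gamma^2)\}$. The bound therefore falls exponentially in $p/\gamma^2$, and $m=1$ suffices once $\gamma^2\le p/(4\log n)$.

Some restriction on $n$ is necessary in Theorem 4. The next result treats the vanishing bandwidths used in the theory of Soale et al. Let $\varphi_v$ be the $N(0,vI_p)$ density.

**Theorem 5.** *Let $P$ be uniform on $[0,1]^p$, with external targets $\pi=P$ and any $\lambda\ge0$. Fix $p$, and let $n\to\infty$, $h\to0$ and $nh^p\to\infty$. There is an absolute constant $c>0$ such that, with probability tending to one,*

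*(a) $\eta^*\ge cp^{-1/4}$ for $w(x,z)=\varphi_{h^2}(x-z)$;*

*(b) $\eta^*\ge c$ for $w(x,z)=\int_1^2\varphi_{vh^2}(x-z)\,dv$.*

### 5.3 Support recovery after aggregation

For a linear link, the fits based on $w_\rho$ are accurate as well as bounded. Let $\mathcal A=\{j:\beta_j\ne0\}$ and $r_n=(pe^{6\rho^2p}/n)^{1/2}$. Under (6), $r_n\le2(p/n)^{5/16}$.

**Proposition 1.** *Suppose (C2) and (C3) hold, $0<\rho\le1/4$ and $\lambda=0$. Let $\eta\ge0$, and suppose $t=C(\eta/\rho+r_n)\le1$. With probability at least $1-\delta$, every replacement of at most $\eta n$ observations satisfies*
$$
\mu\{z:\|\hat b(z)-\beta\|\ge t\}\le1/4.
$$
*If also $\min_{j\in\mathcal A}|\beta_j|\ge2t$, then (5) gives $\widehat{\mathcal A}=\mathcal A$ with probability at least $1-\delta-e^{-T/8}$.*

## 6 Conclusion

For standard Gaussian predictors and $n\ge Cp$, the best majority breakdown point of unpenalized median regression with prespecified weights has order (1). Nonincreasing radial kernels cannot exceed order $p^{-1/2}$ at subexponential sample sizes, whereas averaged Mehler kernels reach the limit.

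The construction assumes a known covariance matrix, and for nonlinear links we have proved boundedness only. We have not determined whether the term $\lambda$ in Theorem 2(b) or the exponent $1/4$ in Theorem 5(a) is sharp.

## Appendix of Proofs

**Lemma 1.** *Let $(\mathcal L,\sigma)$ be either $(\Delta-z^\top\nabla,\mu)$ or $(\Delta,\text{Lebesgue measure})$. For every Schwartz function $u$ and $t>0$,*
$$
\sigma\{\|\nabla u\|>t\}\le\frac2t\big(\|u\|_{L^1(\sigma)}\|\mathcal Lu\|_{L^1(\sigma)}\big)^{1/2}.
$$

*Proof.* Let $u_s$ be $u$ clipped to $[-s,s]$. Integration by parts gives
$$
\int_{|u|<s}\|\nabla u\|^2d\sigma=-\int u_s\,\mathcal Lu\,d\sigma\le s\|\mathcal Lu\|_{L^1}.
$$
By Markov's inequality, $\sigma\{\|\nabla u\|>t\}\le\|u\|_{L^1}/s+s\|\mathcal Lu\|_{L^1}/t^2$. Minimize over $s>0$. ∎

### Proof of Theorem 1

Part 1 holds because $H_r$ is symmetric and is a density with respect to $\mu$.

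For part 2, normalize $\|\ell\|_z=1$. Under the law $w_\rho(\cdot,z)\mu$, the variable $\ell(X)$ is distributed as $\ell(rz)+\sqrt{1-r^2}\,\|b\|g$. Here $r$ is uniform on $[\rho,2\rho]$ and $g$ is an independent standard normal variable.

If $\|b\|\ge1/2$, the standard deviation given $r$ is at least $\sqrt3/4$, so $\Pr(|\ell(X)|<1/8)\le1/4$. Otherwise $\max_r|\ell(rz)|\ge1/2$. Since $r\mapsto\ell(rz)$ is affine, $|\ell(rz)|\ge1/4$ on at least a quarter of the interval. Given $r$, adding the Gaussian term does not reduce the absolute value with probability at least $1/2$. This proves part 2.

For part 3, put
$$
F_r(z)=\int H_r(x,z)\,\nu(dx),\qquad u(z)=\frac1\rho\int_\rho^{2\rho}\frac{1-r^2}{r}F_r(z)\,dr.
$$
Then $u$ is a Schwartz function, $\|F_r\|_{L^1(\mu)}\le\|\nu\|$, and $\|u\|_{L^1(\mu)}\le\|\nu\|/\rho$. With $\mathcal L=\Delta-z^\top\nabla$ acting on $z$, differentiation gives
$$
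\nabla_zH_r=\frac{r}{1-r^2}(x-rz)H_r,\qquad\mathcal LH_r=-r\,\partial_rH_r.
$$
The first identity and $\ell(x)=\ell(rz)+b^\top(x-rz)$ yield
$$
\int w_\rho(x,z)\ell(x)\,\nu(dx)=\frac1\rho\int_\rho^{2\rho}\ell(rz)F_r(z)\,dr+b^\top\nabla u(z).
$$
Hence
$$
G_\nu(z)\le\max\Big\{\int w_\rho(x,z)\,|\nu|(dx),\ \|\nabla u(z)\|\Big\}.\tag{7}
$$
The second identity and integration by parts in $r$ give
$$
\mathcal Lu=-\frac1\rho\Big\{(1-4\rho^2)F_{2\rho}-(1-\rho^2)F_\rho+\int_\rho^{2\rho}2rF_r\,dr\Big\},
$$
so $\|\mathcal Lu\|_{L^1(\mu)}\le2\|\nu\|/\rho$. Apply part 1 and Markov's inequality to the first entry of (7), and Lemma 1 to the second. This gives
$$
\mu\{G_\nu>t\}\le(1+2\sqrt2/\rho)\|\nu\|/t\le4\|\nu\|/(\rho t).\qquad∎
$$

### Proof of Theorem 2

Fix a contaminated design and a target, and write $w_i=w(x_i,z)$. Let the replaced responses be $Ms_i$, and set $s_i=0$ for the retained observations. We say that the fit *diverges* if $B(z)\to\infty$ as $M\to\infty$, allowing $B(z)=\infty$. The following criterion is of the type used by He et al. (1990) and Ellis and Morgenthaler (1992).

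**Lemma 2.** *The fit diverges if no constant function minimizes $R_\infty(\ell)=\sum_iw_i\{|s_i-\ell(x_i)|+\lambda\|b\|_1\}$.*

*Proof.* The minimum of $R_\infty$ over constants is attained, so it exceeds $\inf R_\infty$ by some $g>0$. Let $E$ be the sum of $w_i|y_i|$ over the retained observations. Then $|nR_z(\ell)-MR_\infty(\ell/M)|\le E$ for all $\ell$. Every minimizer $\hat\ell$ of $R_z$ therefore satisfies
$$
R_\infty(\hat\ell/M)\le\inf R_\infty+2E/M.
$$
Setting the slope of $\hat\ell/M$ to zero increases $R_\infty$ by at most $\|\hat b\|\sum_iw_i\|x_i\|/M$. Hence $\|\hat b\|\sum_iw_i\|x_i\|\ge gM-2E$. ∎

A *cluster* with parameters $(k,m)$ is generated as follows. Choose a uniformly random $k$-subset $J$ of the coordinates and an independent $U\sim P$. Draw $m$ further independent vectors from $P$, and overwrite their $J$-coordinates by $U_J$. By (C1), each resulting point $x_i'$ has law $P$.

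**Lemma 3.** *If $v\ge0$, $\mathbb Ev(X)=1$ and $\mathbb Ev(X)^2\le N$, then*
$$
\mathbb E\Big|\frac1m\sum_{i=1}^mv(x_i')-1\Big|\le\sqrt{\frac{2k\log N}{p}}+\sqrt{\frac Nm}.
$$
*If also $\log N\le p$, then $\mathbb E\{v(X)\|X_J\|\}\le\sqrt{2\kappa k}$ for $X\sim P$ independent of $J$.*

*Proof.* Let $Q=vP$. By Jensen's inequality, $\mathrm{KL}(Q\|P)=\mathbb E_Q\log v\le\log N$. Let $d_j$ be the $Q$-expected divergence of the conditional law of $X_j$, given $X_1,\dots,X_{j-1}$, from $P_j$.

Since $P$ is a product measure, the chain rule gives $\sum_jd_j=\mathrm{KL}(Q\|P)$. The chain rule and convexity give $\mathrm{KL}(Q_J\|P_J)\le\sum_{j\in J}d_j$. Thus
$$
\mathbb E_J\,\mathrm{KL}(Q_J\|P_J)\le(k/p)\log N,
$$
which is a form of Han's (1978) inequality.

Given $(J,U)$, the variables $v(x_i')$ are independent with mean $f=(dQ_J/dP_J)(U_J)$. Pinsker's and Jensen's inequalities give $\mathbb E|f-1|\le(2k\log N/p)^{1/2}$. The expected conditional variance of their average is at most $N/m$. This proves the first claim.

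The variational formula for relative entropy and (C1) give $\mathbb E_Q\|X\|^2/\kappa\le\log N+p\log2\le2p$. Averaging over $J$ yields $\mathbb E_J\mathbb E_Q\|X_J\|^2\le2\kappa k$, and the second claim follows by Cauchy–Schwarz. ∎

*The attack.* Put $\alpha=\delta/72$. Replace the last $2m$ observations by two independent clusters. Give the first the response $M$ and the second the response $-M$. With a large constant $A$, choose the parameters as follows.

In case (a), take
$$
k=\lfloor c_1p/L\rfloor,\qquad N=\frac{4n}{\alpha k},\qquad m=\lceil An/\sqrt k\rceil.
$$
For $k\ge1$ we have $\log N\le L\{2+\log(8/(\alpha c_1))\}$. A small constant $c_1$ therefore ensures $2k\log N\le\alpha^2p$.

In case (b), take
$$
k=\Big\lfloor\frac{\alpha^2p}{2\log(eN)}\Big\rfloor,\qquad m=\lceil A(n/\sqrt k+\lambda n+N)\rceil.
$$

We may assume that $k$ exceeds a large constant and that $2m\le n/4$. Otherwise the claimed bound exceeds one for large $C$. In both cases $2m/n$ is at most the claimed bound, and
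$$
2k\log N\le\alpha^2p,\qquad N\le\alpha^2m.\tag{8}
$$

*Truncating the weights.* Fix a target $z$ and write $w=w(\cdot,z)$. For internal targets, take a retained design point and condition on its value.

In case (a), choose $\tau$ with $P(w>\tau)\le1/N\le P(w\ge\tau)$. Call a design point other than the target *heavy* if its weight exceeds $\tau$. The expected number of heavy points is at most $\alpha k/4$, so there are at most $k/4$ of them with probability at least $1-\alpha$.

If $\tau=0$, then on this event at most $p$ points have positive weight. They lie on a hyperplane, so $B(z)=\infty$. If $\tau>0$, rescale $w$ and $\tau$ so that $v=\min(w,\tau)$ has mean one. Then $\tau\le N$, and hence $\mathbb Ev^2\le N$.

In case (b), rescale $w$ to have mean one, put $v=w$, and call no point heavy.

*A descent direction.* Let $J$ and $U$ belong to the first cluster. Consider the vectors supported on $J$ that are orthogonal to every heavy point outside that cluster, and to the target if it is internal. Let $\Pi$ be the orthogonal projection onto this subspace. Then $\Pi$ is independent of $U$, and its rank is at least $k/2$ when there are at most $k/4$ heavy points. Define
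$$
\ell(x)=U^\top\Pi x.
$$

On the first cluster, $\ell$ equals $\|\Pi U\|^2$. Given $\Pi$, this quadratic form has mean $\operatorname{rank}\Pi$ and variance at most $C\|\Pi\|_F^2\le Ck$. For large $k$, it is within $k/4$ of its mean with probability at least $1-\alpha$.

By Lemma 3, (8) and $w\ge v$, the cluster has total weight at least $m/2$ with probability at least $1-4\alpha$. On these events,
$$
\sum_{\text{first cluster}}w_i\ell(x_i)\ge mk/8.\tag{9}
$$

Outside the first cluster, $\ell$ vanishes at heavy points and at an internal target. At all remaining points, $w=v$. These points and $J$ are independent of $U$, and $\mathbb E_U|\ell(x_i)|\le\|\Pi x_i\|\le\|(x_i)_J\|$. Each such point has law $P$ and is independent of $J$. Lemma 3 and Markov's inequality give, with probability at least $1-\alpha$,
$$
\sum_{\text{other points}}w_i|\ell(x_i)|\le n\sqrt{2\kappa k}/\alpha.\tag{10}
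$$

In case (b), two more applications of Markov's inequality give $\sum_iw_i\le n/\alpha$ and $\|\Pi U\|_1\le k/\alpha$, with probability at least $1-2\alpha$. The penalty term of $\ell$ in $R_\infty$ is then at most $\lambda nk/\alpha^2$.

For large $A$, the gain (9) exceeds the cost (10) plus the penalty. So $R_\infty$ has a negative directional derivative along $\ell$ at every constant below $1$. By symmetry, the second cluster gives a descent direction at every constant above $-1$. By Lemma 2, the fit at $z$ diverges with probability at least $1-18\alpha=1-\delta/4$.

*Averaging over targets.* By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the fit diverges at three quarters or more of the external targets, or of the retained internal targets. These carry $\pi$-mass at least $9/16$. Fatou's lemma then gives $\pi\{B>t\}\ge1/2$ for every $t$ and all large $M$. Thus $\eta^*\le2m/n$. ∎

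### Proof of Theorem 3

Write $\bar y=n^{-1}\sum_i|y_i|$ for the clean responses.

**Lemma 4.** *Consider a scheme with external targets, norms $\|\cdot\|_z$, and a number $A\ge1$. Suppose that:*

*(i) $\int w(x,z)\,\pi(dz)\le1$ for all $x$;*

*(ii) $\pi\{G_\nu>t\}\le A\|\nu\|/t$ for all $t>0$ and all finitely supported $\nu$;*

*(iii) outside a set of targets of mass $\delta/4$, the clean design satisfies*
$$
\frac1n\sum_iw(x_i,z)\,\mathbb I\{|\ell(x_i)|\ge\|\ell\|_z/8\}\ge\frac3{32}\quad\text{for all }\ell\ne0.
$$

*If a fraction $\eta\le\delta/(1024A)$ of the observations is replaced, then outside a set of targets of mass $\delta$, every minimizer of (2) has $\|\hat\ell\|_z\le2048\,\bar y/\delta$.*

*Proof.* Let $(x_i',y_i')$, $i\in I$, be the replacements. Put
$$
\nu=\frac1n\sum_{i\in I}\operatorname{sign}(y_i')\,\delta_{x_i'},\qquad V(z)=\frac1n\sum_{i\in I}w(x_i,z).
$$
By (i), (ii) and Markov's inequality, each of
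$$
V(z)\le\frac1{32},\qquad G_\nu(z)\le\frac1{256},\qquad\frac1n\sum_iw(x_i,z)|y_i|\le\frac{4\bar y}\delta
$$
fails on mass at most $\delta/4$. Where these and (iii) hold,
$$
\frac1n\sum_{i\notin I}w(x_i,z)|\ell(x_i)|\ge\frac{\|\ell\|_z}{128}.
$$
Use $|y-\ell|-|y|\ge|\ell|-2|y|$ for the retained observations and (3) for the outliers. Since the penalty is nonnegative,
$$
0\ge R_z(\hat\ell)-R_z(0)\ge\Big(\frac1{128}-\frac1{256}\Big)\|\hat\ell\|_z-\frac{8\bar y}\delta.\qquad∎
$$

We use a standard maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For independent copies $(X_i,W_i)$ of a pair $(X,W)$ with $W\ge0$,
$$
\mathbb E\sup_S\Big|\frac1n\sum_iW_i\mathbb I(X_i\in S)-\mathbb E\,W\mathbb I(X\in S)\Big|\le C_0\sqrt{\frac{p\,\mathbb EW^2}{n}}.\tag{11}
$$
Here $S$ ranges over the closed halfspaces, $\emptyset$ and $\mathbb R^p$, and $C_0$ is an absolute constant.

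Completing the square shows that $H_r(x,z)^2\mu(dx)\mu(dz)$ is $(1-r^2)^{-p}$ times a centered Gaussian law whose coordinates have variance $(1+r^2)/(1-r^2)$. Since $r\le2\rho\le1/2$, Jensen's inequality gives
$$
\iint w_\rho(x,z)^2\,d\mu\,d\mu\le e^{6\rho^2p},\qquad
\iint w_\rho(x,z)^2(\|x\|^2+\|z\|^2)\,d\mu\,d\mu\le4pe^{6\rho^2p}.\tag{12}
$$

Let $D(z)$ be the supremum in (11) for $W=w_\rho(X,z)$. By (11), (12) and (6),
$$
\mathbb E\int D\,d\mu\le C_0r_n\le2C_0(p/n)^{5/16}.
$$
For $n\ge Cp$, Markov's inequality gives $\mu\{D>1/64\}\le\delta/4$ with probability at least $1-\delta$.

For $\ell\neq0$, the set $\{|\ell|\ge\|\ell\|_z/8\}$ is a disjoint union of two of the sets $S$. Part 2 of Theorem 1 therefore gives (iii), because $1/8-2/64=3/32$. Parts 1 and 3 give (i) and (ii) with $A=4/\rho$. Since $\|b\|\le\|\ell\|_z$, Lemma 4 completes the proof. ∎

### Proof of Theorem 4

Write $x^{(1)}$ for the first coordinate of $x$. Consider the event on which every clean design point $x_i$ other than the target satisfies
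$$
\|x_i-z\|^2\ge7p/4,\qquad|x_i^{(1)}|\le\sqrt p/8,
$$
and on which
$$
\|z\|^2\le9p/8,\qquad|z^{(1)}|\le\sqrt p/8,\qquad\sum_i|x_i^{(1)}-z^{(1)}|\le4n/\delta.
$$
The last inequality fails with probability at most $\delta/2$, by Markov's inequality. By (C1) and Bernstein's inequality, the others fail with total probability at most $Cne^{-c'p}$, where $c'$ depends only on $\kappa$. The event thus has probability at least $1-\delta$. It does not involve $K$ or $m$.

On this event, $\|x^*-z\|^2\le3p/2$. Each outlier has weight at least $K_1=K(\sqrt{3p/2})$. Each clean point other than the target has weight at most $K_2=K(\sqrt{7p/4})$.

Let $W\le nK_2$ be the total weight of the retained points other than the target. By assumption, the coefficient of $\|b\|_1$ in $R_\infty$ is at most $2W$. If $W=0$, there is no penalty and at most two distinct points carry weight, so $B(z)=\infty$.

Suppose $W>0$. At a constant below $1$, take the direction $x^{(1)}-z^{(1)}$, which vanishes at the target. The derivative of $R_\infty$ along it is at most
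$$
-mK_1\sqrt p/4+(4/\delta+2)nK_2,
$$
which is negative when $m>C\theta n/\sqrt p$.

At a constant that is at least $1$, take the direction $x^{(1)}-\sqrt p/2$. It vanishes at $x^*$ and is below $-\sqrt p/4$ at every clean point. The derivative along it is at most $-W\sqrt p/4+2W$, which is negative for $p>64$.

Lemma 2 now gives divergence. The bound on $\eta^*$ follows by applying this result with $\delta/4$ and averaging over targets as in the proof of Theorem 2. If the required $m$ exceeds $n/4$, that bound is trivial. ∎

### Proof of Theorem 5

Write $w(x,z)=\int\varphi_{vh^2}(x-z)\,\omega(dv)$. Here $\omega$ is the point mass at $1$ in case (a) and the uniform law on $[1,2]$ in case (b). We apply Lemma 4 with $\delta=1/4$ and $\|\ell\|_z=|\ell(z)|+h\|b\|$. Condition (i) is immediate.

For (ii), put $u=\int v\,(\varphi_{vh^2}*\nu)\,\omega(dv)$. Since $(x-z)\varphi_{vh^2}(x-z)=vh^2\nabla_z\varphi_{vh^2}(x-z)$,
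$$
G_\nu(z)\le\max\Big\{\int w(x,z)\,|\nu|(dx),\ h\|\nabla u(z)\|\Big\}.
$$
With respect to Lebesgue measure, $\|u\|_{L^1}\le2\|\nu\|$.

In case (a), $h^2\Delta\varphi_{h^2}(x)=(\|x\|^2/h^2-p)\varphi_{h^2}(x)$, so $h^2\|\Delta u\|_{L^1}\le\sqrt{2p}\,\|\nu\|$.

In case (b), the heat equation $h^2\Delta\varphi_{vh^2}=2\partial_v\varphi_{vh^2}$ gives
$$
h^2\Delta u=2\Big(2\varphi_{2h^2}-\varphi_{h^2}-\int_1^2\varphi_{vh^2}\,dv\Big)*\nu,
$$
so $h^2\|\Delta u\|_{L^1}\le8\|\nu\|$.

Since $\pi$ is dominated by Lebesgue measure, Lemma 1 yields (ii) with $A=1+4p^{1/4}$ in case (a) and $A=9$ in case (b).

For (iii), consider the probability density $w(\cdot,z)$ on $\mathbb R^p$. Under it, $\ell(X)$ is distributed as $\ell(z)+\sqrt v\,h\|b\|g$, with $v\sim\omega$ and $g$ standard normal. The two cases in the proof of Theorem 1, part 2, show that $|\ell(X)|\ge\|\ell\|_z/8$ with probability at least $1/2$.

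For each interior $z$, the mass of $w(\cdot,z)$ outside the cube tends to zero. Also $\mathbb Ew(X,z)^2\le h^{-p}$, so the right side of (11) tends to zero uniformly in $z$. Hence (iii) holds with probability tending to one. Lemma 4 then gives $\eta^*\ge1/(4096A)$. ∎

### Proof of Proposition 1

Let $\ell_0(x)=a_0+\beta^\top x$ and $\xi_i=\operatorname{sign}(\epsilon_i)$. Take any $\ell$ with $\|\ell\|_z=t$. Every clean observation satisfies
$$
|\epsilon_i-\ell(x_i)|-|\epsilon_i|\ge-\xi_i\ell(x_i)+\frac t8\,\mathbb I\Big\{\xi_i\ell(x_i)\ge\frac t8,\ |\epsilon_i|\le\frac t{16}\Big\}.\tag{13}
$$
By (C3) and part 2 of Theorem 1, this indicator multiplied by $w_\rho(x_i,z)$ has mean at least $f_0t/128$.

Let $D'(z)$ be the sum of the two suprema in (11) with $W=w_\rho(X,z)\,\mathbb I(0<\pm\epsilon\le t/16)$. Also define
$$
S(z)=\Big|\frac1n\sum_iw_\rho(x_i,z)\xi_i\Big|+\Big\|\frac1n\sum_iw_\rho(x_i,z)\xi_i(x_i-\rho z)\Big\|.
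$$
Since $\ell(x)=\ell(\rho z)+b^\top(x-\rho z)$, we have $|n^{-1}\sum_iw_\rho(x_i,z)\xi_i\ell(x_i)|\le tS(z)$.

The summands in $S$ are independent and centered, so (11) and (12) give $\mathbb E\int(D'+S)\,d\mu\le Cr_n$. Thus, with probability at least $1-\delta$, we have $D'+S\le C_1r_n$ outside a set of $\mu$-mass $1/8$.

Now take any replacements $(x_i',y_i')$, $i\in I$, with $|I|\le\eta n$. Put $\xi_i'=\operatorname{sign}\{y_i'-\ell_0(x_i')\}$ and
$$
\nu=\frac1n\sum_{i\in I}(\xi_i'\delta_{x_i'}-\xi_i\delta_{x_i}),
$$
and let $V$ be as in Lemma 4. Since $\|\nu\|\le2\eta$, Theorem 1 gives $V+G_\nu\le C_1\eta/\rho$ outside a set of mass $1/8$.

Apply (13) to the retained observations and (3) to the residuals of the outliers. This gives
$$
R_z(\ell_0+\ell)-R_z(\ell_0)\ge\frac t8\Big\{\frac{f_0t}{128}-D'(z)-V(z)\Big\}-t\{S(z)+G_\nu(z)\}.
$$
The constant $C_1$ does not depend on $t$. So if the constant in the definition of $t$ is large enough, the right side is positive outside the two exceptional sets. By convexity, every minimizer then satisfies $\|\hat\ell-\ell_0\|_z<t$, and hence $\|\hat b(z)-\beta\|<t$.

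The targets are drawn after the contamination. By Hoeffding's inequality, more than half of them satisfy this bound with probability at least $1-e^{-T/8}$. Each coordinatewise median then differs from $\beta_j$ by less than $t$, so (5) equals $\mathcal A$. ∎
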